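# A Sharp Dimension Boundary for Model Selection by Plug-in Empirical Likelihood in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* The empirical likelihood-based consistent information criterion (ELCIC) of Chen, Wang, Wu and Li scores a candidate model by inserting an externally fitted estimator into the estimating equations of the full model. Its consistency is known in fixed dimension. We determine how far the dimension can grow in the linear model with Gaussian covariates, Gaussian errors and least squares plug-in estimators. Let the full and true models have about $\kappa n$ and $\alpha n$ covariates, with $0\le\alpha<\kappa<1$. The boundary is the curve
$$\alpha=\frac{\pi\kappa}{\pi\kappa-\tan\pi\kappa},$$
which starts from $\kappa=1/2$ at $\alpha=0$. For smaller $\kappa$ and signals bounded away from zero, ELCIC is consistent with its original penalty over bounded or nested lists of candidates, and with a constant multiple of that penalty over all subsets. This includes a region in which the empirical likelihood vanishes at the true parameter. For larger $\kappa$, the criterion is infinite at the true model with probability exponentially close to one. No penalty repairs this, and neither does any other plug-in estimator computed from the Gram matrix of the data. On a nested list, the size of the selected model is then dictated by the curve, whatever the true size.

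## 1. Introduction

Empirical likelihood (Owen, 1988; Qin and Lawless, 1994) allows information criteria to be built from estimating equations alone. The criteria of Kolaczyk (1995) and Variyath, Chen and Abraham (2010) maximize an empirical likelihood within each candidate model. Chen, Wang, Wu and Li (2020) avoid that step. Their criterion, ELCIC, fits each candidate by an outside method and evaluates the empirical likelihood of the full set of equations at the fitted value. They prove selection consistency when the number $L$ of equations is fixed, and leave the high-dimensional theory open.

Most theory for unmodified empirical likelihood in growing dimension rests on a Taylor expansion about equal weights. Normal limits hold for $L=o(n^{1/3})$ (Hjort, McKeague and Van Keilegom, 2009), for $L$ approaching $n^{1/2}$ (Chen, Peng and Qin, 2009), and for $L=o\{(n/\log n)^{2/3}\}$ (Shen and Xu, 2026). Larger dimensions have been treated by modifying the likelihood (Lahiri and Mukhopadhyay, 2012; Chang, Tang and Wu, 2018). There is also a geometric obstruction. For symmetric, continuously distributed estimating functions, the empirical likelihood at the true parameter is zero with probability tending to one once $\lim L/n>1/2$ (Wendel, 1962; Tsao, 2004).

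That obstruction does not settle the matter for ELCIC, which is never evaluated at the true parameter. A plug-in estimator solves some of the equations exactly, and so moves the estimating functions towards feasibility. In this work, we quantify this effect in the Gaussian linear model. When the true model has about $\alpha n$ covariates, the limit $1/2$ is replaced by an explicit number $\kappa_*(\alpha)$ that increases from $1/2$ to $1$. Beyond it, ELCIC fails for every penalty. Below it, if the signals are bounded away from zero, ELCIC is consistent with a penalty of order $\log n$. The main difficulty is that the log empirical likelihood is then of order $n$ and the weights are far from equal, while the gain from one superfluous covariate must be shown to be of order one.

The closest precedent for the boundary is the phase transition for separability in binary regression (Candès and Sur, 2020; Tang and Ye, 2020). ELCIC is finite when the orthogonal complement of the design meets the orthant of the residual vector. By rotation invariance, this is a separability problem of probit type, so the curve belongs to the same family as theirs. We derive it directly from the inequality of Gordon (1988), because we also need exponential bounds and a margin. The consistency proof borrows two further ideas: Gaussian integration by parts for the solution of a convex program, as in Bellec and Zhang (2021), and the spreading of a vector over many coordinates, as in Lyubarskii and Vershynin (2010).

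Section 2 states the results, Section 3 applies them to three selection schemes, and Section 4 describes what remains open. All proofs are in the Supplementary Material that follows the references.

## 2. Methodology

### 2.1 Empirical Likelihood with Plug-in Estimators

We observe $Y\in\mathbb R^n$ and an $n\times L$ matrix $X$ with rows $X_i^T$. The full estimating function is $X_i(Y_i-X_i^T\beta)$, which is Case 1 of Chen et al. (2020) with the identity link. For an $n\times L$ matrix $A$ and $r\in\mathbb R^n$, write
$$l(A,r)=\inf\Big\{-\sum_{i=1}^n\log w_i:\ w_i>0,\ \sum_{i=1}^nw_i=n,\ A^T(w\circ r)=0\Big\}.\tag{2.1}$$
Here $\circ$ is the entrywise product and $\inf\emptyset=\infty$. Thus $l(X,Y-X\beta)$ is the negative log empirical likelihood ratio at $\beta$.

For a candidate $M\subseteq\{1,\dots,L\}$, let $r_M$ be the residual vector of the least squares regression of $Y$ on the columns in $M$. Put $l(M)=l(X,r_M)$ and
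$$\mathrm{ELCIC}(M)=2l(M)+a_n|M|.\tag{2.2}$$
The original criterion has $a_n=\log n$.

**Condition 1** (Gaussian Linear Model). *We have $Y=X\beta_0+\sigma\epsilon$ with $\sigma>0$. The rows of $X$ are independent $N(0,\Sigma)$ vectors, $\Sigma$ is positive definite, and $\epsilon\sim N(0,I_n)$ is independent of $X$.*

**Condition 2** (Proportional Dimensions). *The support $M_0$ of $\beta_0$ has size $p_0$. As $n\to\infty$, $L/n\to\kappa$ and $p_0/n\to\alpha$, where $0\le\alpha<\kappa<1$.*

The quantities $\beta_0$, $\sigma$ and $\Sigma$ may change with $n$.

### 2.2 The Boundary for Finiteness of ELCIC

Define
$$\alpha_*(\kappa)=\frac{\pi\kappa}{\pi\kappa-\tan\pi\kappa},\qquad \tfrac12<\kappa<1.\tag{2.3}$$
Since $\alpha_*/(1-\alpha_*)=\pi\kappa/\tan\{\pi(1-\kappa)\}$, the function $\alpha_*$ is an increasing bijection from $(1/2,1)$ onto $(0,1)$, and $\alpha_*(\kappa)<\kappa$. Let $\kappa_*$ be its inverse, with $\kappa_*(0)=1/2$.

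**Theorem 1.** *Under Conditions 1 and 2, the following hold with constants $c,C>0$ depending only on $\alpha$ and $\kappa$.*

*(a) If $\kappa<\kappa_*(\alpha)$, then $P\{l(M_0)\le Cn\}\to1$.*

*(b) If $\kappa>\kappa_*(\alpha)$, then $P\{l(M_0)<\infty\}\le Ce^{-cn}$ for large $n$. The same bound holds for $P\{l(X,Y-X\tilde\beta)<\infty\}$, for every estimator $\tilde\beta$ that vanishes outside $M_0$ and is a function of $(X^TX,X^TY,Y^TY)$.*

For $1/2<\kappa<\kappa_*(\alpha)$, with probability tending to one, the empirical likelihood is therefore positive at the fitted parameter and zero at the true one.

Part (b) does not cover every estimator; the maximum empirical likelihood estimator is one exception. A counting argument based on Wendel's formula covers all estimators on a smaller region. Let $\mathcal H(x)=-x\log x-(1-x)\log(1-x)$.

**Theorem 2.** *Assume Conditions 1 and 2, $\kappa-\alpha>1/2$, and $\mathcal H(\alpha)+\mathcal H(\kappa-\alpha)<\log2$. With probability tending to one, $l(X,Y-X\beta)=\infty$ simultaneously for all $\beta$ that vanish outside $M_0$.*

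For $\alpha=0$, the hypothesis is just $\kappa>1/2$. Hence no choice of estimator moves the boundary when $p_0=o(n)$.

### 2.3 Model Selection Consistency up to the Boundary

The next result shows that, below the boundary, the gain from $k$ superfluous covariates has an upper tail of chi-square type.

**Theorem 3.** *Assume Conditions 1 and 2 and $\kappa<\kappa_*(\alpha)$. There are a constant $C_0=C_0(\alpha,\kappa)$ and events $\mathcal G_n$, with $P(\mathcal G_n)\to1$, such that for large $n$*
$$P\big[\mathcal G_n\cap\{l(M_0)-l(M)>C_0x\}\big]\le C_0e^{-x}$$
*for every $M\supsetneq M_0$ and every $x\ge|M\setminus M_0|$.*

To exclude underfitted models, we need a condition on the signal. Let
$$\tau_M^2=\mathrm{Var}(X_1^T\beta_0\mid X_{1j},\,j\in M)/\sigma^2 .$$

**Condition 3** (Identifiability). *For a fixed $b>0$ and all $M$, we have $\tau_M^2\ge b|M_0\setminus M|$.*

**Condition 4** (Penalty and Candidates). *We have $a_n\to\infty$ and $a_n=o(n)$. The list $\mathcal M_n$ of candidates is nonrandom and contains $M_0$. For each $k\ge1$, it contains at most $\exp\{ka_n/(6C_0)\}$ supersets of $M_0$ of size $p_0+k$.*

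Condition 3 holds if $\lambda_{\min}(\Sigma)\min_{j\in M_0}\beta_{0j}^2\ge b\sigma^2$. Condition 4 is an allowance for multiplicity, in the spirit of Chen and Chen (2008). It does not restrict the number of underfitted candidates. We can now state the main result.

**Theorem 4.** *Assume Conditions 1 and 2, and let*
$$\Pi_n=P\big[\min\{\mathrm{ELCIC}(M):M\in\mathcal M_n,\ M\ne M_0\}>\mathrm{ELCIC}(M_0)\big].$$

*(a) If $\kappa<\kappa_*(\alpha)$ and Conditions 3 and 4 hold, then $\Pi_n\to1$.*

*(b) If $\kappa>\kappa_*(\alpha)$, then $\Pi_n\to0$ for every penalty and every list of candidates, even if they depend on the data.*

For nested candidates, we can also say what is selected beyond the boundary.

**Theorem 5.** *Assume Conditions 1 and 2, $\kappa>\kappa_*(\alpha)$ and $a_n\to\infty$. Let the candidates be $\{1,\dots,p\}$ for $0\le p\le L$, and suppose that $M_0$ is one of them. Then any minimizer $\hat M$ of ELCIC satisfies $|\hat M|/n\to\alpha_*(\kappa)$ in probability.*

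## 3. Case Studies and Numeric Results

Conditions 1 to 3 are assumed in this section.

**Case 1: Bounded or nested lists.** Suppose that the list contains $M_0$ and is either nested or of bounded length. Then Condition 4 holds with $a_n=\log n$. The criterion of Chen et al. (2020), without any change, is consistent if $\kappa<\kappa_*(\alpha)$ and inconsistent if $\kappa>\kappa_*(\alpha)$.

**Case 2: All subsets.** There are at most $n^k$ supersets of $M_0$ of size $p_0+k$. Condition 4 therefore holds with $a_n=C\log n$ for any $C\ge6C_0$. Searching all $2^L$ models costs at most a constant factor in the penalty and leaves the boundary unchanged.

**Case 3: Tuning penalized least squares.** At a fixed tuning value, the lasso and SCAD estimators are functions of $(X^TX,X^TY)$. Let $\kappa>\kappa_*(\alpha)$, and take a fixed grid of $e^{o(n)}$ tuning values. Apply Theorem 1(b) to each estimator, replacing it by zero when its support is not contained in $M_0$. With probability tending to one, every fit on the grid that has the correct support has infinite ELCIC.

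Table 1 evaluates (2.3); it involves no simulation. For example, with $L\approx0.6n$ nested covariates and a response that is pure noise, Theorem 5 shows that ELCIC retains about $0.38n$ of them.

*Table 1: The boundary curve.*

| $\kappa$ | 0.55 | 0.60 | 0.65 | 0.70 | 0.75 | 0.80 | 0.90 |
|---|---|---|---|---|---|---|---|
| $\alpha_*(\kappa)$ | 0.215 | 0.380 | 0.510 | 0.615 | 0.702 | 0.776 | 0.897 |

## 4. Discussion

In the Gaussian linear model with signals bounded away from zero, ELCIC remains consistent long after the quadratic expansion used to derive it has ceased to apply. With a suitable penalty, it stops being consistent only when it stops being finite at the true model.

Several questions remain. We do not treat the critical case $\kappa=\kappa_*(\alpha)$, signals that tend to zero, or the best constant in Case 2. The proofs use rotation invariance, and we do not claim that the same curve applies to other distributions. Finally, for $\alpha>0$ there is a region between Theorems 1 and 2 in which estimators that are not functions of the Gram matrix might keep the criterion finite.

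---

# Supplementary Material

We take $\sigma=1$ and $n$ large. For $x\in\mathbb R^n$, $|x|$ is the Euclidean norm and $\|x\|_q=(n^{-1}\sum_i|x_i|^q)^{1/q}$. For a matrix $A$, $\|A\|$ is the operator norm, $\sigma_{\min}(A)=\min_{|x|=1}|Ax|$, and $P_A$ is the projection onto the column space $\mathrm{col}\,A$. The matrix $A_J$ consists of the rows of $A$ in $J$, while $X_M$ consists of the columns of $X$ in $M$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $\kappa$ and the quantities fixed in the statement or step being proved.

## S1 Technical proofs

### S1.1 Standard facts

The quantity $l(A,r)$ is nonnegative and depends only on $\mathrm{col}\,A$ and the direction of $r$. The inequality $\log x\le x-1$, applied to $w_i(1+u_ir_i)$, gives
$$l(A,r)\ge\sum_i\log(1+u_ir_i)\quad\text{if }u\in\mathrm{col}\,A\text{ and all }1+u_ir_i>0.\tag{S1}$$

Suppose that $A$ has rank $L$ and $r$ has no zero entry. By Lagrange duality (Owen, 2001, Chapter 3), $l(A,r)<\infty$ if and only if some $\theta$ satisfies
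$$u=A\theta,\qquad w_i=(1+u_ir_i)^{-1}>0,\qquad v=w\circ r,\qquad A^Tv=0.\tag{S2}$$
This $\theta$ is unique, $w$ attains (2.1), and $u$ gives equality in (S1). Note that
$$\textstyle\sum_iw_i=n,\qquad w_i=1-u_iv_i,\qquad 1/v_i=1/r_i+u_i,\qquad l(A,r)\le|u||r|.\tag{S3}$$
We also put $t=u\circ w$.

We use the following facts about a standard Gaussian vector $\xi$ and a standard Gaussian matrix $G$.

**(G1)** If $F$ is $K$-Lipschitz, then $P\{|F(\xi)-EF(\xi)|>x\}\le2e^{-x^2/(2K^2)}$. For a Borel set $\mathcal A$, we have $P(\xi\in\mathcal A)\,P\{\mathrm{dist}(\xi,\mathcal A)\ge x\}\le e^{-x^2/4}$ (Ledoux, 2001).

**(G2)** If $G$ is $m\times k$ with $m\ge k$, its singular values lie within $\sqrt k+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Also $P(\chi_k^2>2k+3x)\le e^{-x}$ (Laurent and Massart, 2000).

**(G3)** Let $\theta\in\mathbb R^L$ and $v\in\mathbb R^n$ range over compact sets, let $\psi$ be continuous, and let $Q$ be an orthogonal projection. With independent standard Gaussian vectors $g$ and $h$, put
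$$\Phi=v^TQG\theta+\psi(\theta,v),\qquad R=|Qv|\,g^T\theta+|\theta|\,h^TQv+\psi(\theta,v).$$
Then $P(\min\max\Phi<x)\le2P(\min\max R\le x)$, whichever variable is minimized. For $Q=I$, this is Gordon's inequality in the form of Thrampoulidis, Oymak and Hassibi (2014, Theorem II.1(i)). For general $Q$, use the invertible change of variable $v\mapsto(Q+\rho I)v$ and let $\rho\downarrow0$.

### S1.2 Proof of Theorem 1

We first reduce all candidates to a one-parameter family. Let $z\sim N(0,I_n)$, and let $G$ be an independent $n\times L$ standard Gaussian matrix. Let $f_1,\dots,f_L$ be the standard basis of $\mathbb R^L$. For $s>0$, define
$$\mathbf e=z/|z|,\qquad Q=I-\mathbf e\mathbf e^T,\qquad A_s=QG+\sqrt{ns}\,\mathbf ef_1^T,\qquad l_s=l(A_s,z).$$

**Lemma 1.** *If $p=|M|<L$, then $(\mathrm{col}\,X,r_M/|r_M|)$ has the law of $(\mathrm{col}\,A_{S_M},\mathbf e)$, where $S_M$ is independent of $(z,G)$ and*
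$$nS_M=\chi^2_{L-p-1}+(Z_0+\tau_M\chi_{n-p})^2 .$$
*The three variables on the right are independent, and $Z_0\sim N(0,1)$. In particular, $l(M)$ has the law of $l_{S_M}$.*

*Proof.* Write $\tau=\tau_M$. An invertible linear change of covariates turns $X$ into $(X_M,U,W)$, with independent standard Gaussian columns. Here $U$ is a single column, and $Y-\tau U-\epsilon\in\mathrm{col}\,X_M$. The vectors
$$\tilde Y=(\tau U+\epsilon)/\sqrt{1+\tau^2},\qquad \tilde U=(U-\tau\epsilon)/\sqrt{1+\tau^2}$$
are independent and standard Gaussian, and $U$ is proportional to $\tilde U+\tau\tilde Y$.

Write $(I-P_{X_M})\tilde Y=\chi_{n-p}\mathbf e$, so that $r_M=\sqrt{1+\tau^2}\,\chi_{n-p}\mathbf e$. The length $\chi_{n-p}$ is independent of $(\mathbf e,X_M)$, and $\mathbf e$ is uniform on the sphere. Given $\mathbf e$, the space $\mathrm{col}\,X_M$ is uniform among the $p$-dimensional subspaces of $\mathbf e^\perp$. Moreover,
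$$\mathrm{col}\,X=\mathrm{col}(X_M,\ \tilde U+\tau\chi_{n-p}\mathbf e,\ W).$$

Split $\tilde U$ and $W$ into their components along and orthogonal to $\mathbf e$. This represents $\mathrm{col}\,X$ as $\mathrm{col}(QG+\mathbf e\zeta^T)$, where $\zeta$ is independent of $(\mathbf e,G)$ and $|\zeta|^2=nS_M$. Finally, multiply on the right by an orthogonal matrix that takes $\zeta^T$ to $|\zeta|f_1^T$. ∎

For $r\ne0$, $\mathbf e=r/|r|$ and $0<\lambda\le1$, let $A^{[\lambda]}=\{I-(1-\lambda)\mathbf e\mathbf e^T\}A$. With $r=z$, we have $A_s^{[\lambda]}=A_{\lambda^2s}$.

**Lemma 2.** *Let $w$ be feasible in (2.1), and put $\bar w=\sum_iw_ir_i^2/|r|^2$ and $\mu=\lambda/\{\lambda+(1-\lambda)\bar w\}$. Then*
$$l(A^{[\lambda]},r)\le-\mu\sum_i\log w_i .$$
*In particular, $l(A^{[\lambda]},r)\le l(A,r)$, and $l_s$ is nondecreasing in $s$.*

*Proof.* Let $v=w\circ r$ and $\tilde v=\lambda v+(1-\lambda)(\mathbf e^Tv)\mathbf e$. Then $(A^{[\lambda]})^T\tilde v=\lambda A^Tv=0$, and $\tilde v_i=\{\lambda w_i+(1-\lambda)\bar w\}r_i$. The normalized weights $\mu w_i+1-\mu$ are therefore feasible for $A^{[\lambda]}$. The claim follows from the convexity of $-\log$. ∎

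**Lemma 3.** *Let $Z_1,Z_2$ be independent $N(0,1)$ variables. For $0\le a<1$,*
$$\max_{0\le\varphi\le\pi/2}E(Z_1\cos\varphi+\sqrt a\,|Z_2|\sin\varphi)_+^2=\kappa_*(a),$$
*and the maximum is attained at some $\varphi<\pi/2$.*

*Proof.* The case $a=0$ is immediate. For $a>0$, put $x=\sqrt a\tan\varphi$ and $\gamma(x)=1/2+\pi^{-1}\arctan x$. Integration in polar coordinates gives
$$m(x):=E(Z_1+x|Z_2|)_+^2=(1+x^2)\gamma(x)+x/\pi,\qquad m'(x)=2x\gamma(x)+2/\pi .$$
We maximize $m(x)/(1+x^2/a)$. Its derivative has the sign of $a/\pi-(1-a)x\gamma(x)$. The unique maximizer therefore solves $\pi x\gamma(x)=a/(1-a)$, and the maximum equals $am'(x)/(2x)=\gamma(x)$. Since $x=-\cot\pi\gamma(x)$, the equation for the maximizer says that $a=\alpha_*\{\gamma(x)\}$. ∎

**Lemma 4.** *Fix $0\le a<\kappa$.*

*(a) If $\kappa<\kappa_*(a)$, there are $s_1>\kappa-a$ and $C$ with the following property. With probability tending to one, uniformly in $0<s\le s_1$, we have $l_s<\infty$, the multiplier in (S2) satisfies $|\theta|\le C$, and $l_s\le Cn$.*

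*(b) If $\kappa>\kappa_*(a)$, then $P(l_{\kappa-a}<\infty)\le Ce^{-cn}$.*

*Proof.* (a) Let $V=V(Z_1,|Z_2|)$ be the positive part in Lemma 3 at the maximizing $\varphi$, and let $m=E(|Z_2|V)$. Then $E(Z_1V)=\cos\varphi\,P(V>0)>0$. The Cauchy–Schwarz inequality gives
$$\{E(Z_1V)\}^2+am^2\ge\{\cos\varphi\,E(Z_1V)+\sqrt a\,m\sin\varphi\}^2=(EV^2)^2>\kappa EV^2 .$$
Hence
$$E(Z_1V)>\{\kappa(EV^2-m^2)+sm^2\}^{1/2}\tag{S4}$$
at $s=\kappa-a$. Replace $V$ by $\min(V,K|Z_2|)$ for a large constant $K$. By continuity, (S4) still holds for all $s$ up to some $s_1>\kappa-a$.

Condition on $z$. Apply (G3) to $-v^TA_s\theta$, minimizing over $|\theta|=1$ and maximizing over $v\in\{w\circ z:0\le w_i\le K\}$. This set contains the vector with entries $v_i=\mathrm{sign}(z_i)V(\mathrm{sign}(z_i)h_i,|z_i|)$. For that vector,
$$\min\max R\ \ge\ h^TQv-\big|\,|Qv|g-\sqrt{ns}\,(\mathbf e^Tv)f_1\big| .$$
By the law of large numbers, the right side divided by $n$ converges in probability to the difference of the two sides of (S4), uniformly in $s\le s_1$. Thus, with probability tending to one,
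$$\sum_i\{z_i(A_s\theta)_i\}_-\ge cn|\theta|\quad\text{for all }\theta,$$
where $x_-=\max(-x,0)$.

The origin is then interior to the convex hull of the rows of $\mathrm{diag}(z)A_s$, so $l_s<\infty$. At the solution of (S2), every summand above is less than one, so $|\theta|\le1/c$. Finally, $l_s\le Cn$ by (S3) and (G2).

(b) Let $s=\kappa-a$. If $l_s<\infty$, then $A_s^Tv=0$ for some unit vector $v$ with all $v_iz_i\ge0$. Condition on $z$, and apply (G3) to $v^TA_s\theta$, minimizing over such unit vectors and maximizing over $|\theta|=1$.

Fix a small $\rho>0$. Outside an event of probability $Ce^{-cn}$, we have $|g|^2\ge(\kappa-\rho)n$, $|g_1|+|h^T\mathbf e|\le\rho\sqrt n$, and
$$\max_{0\le\varphi\le\pi/2}\sum_i\big(-n^{-1/2}\mathrm{sign}(z_i)h_i\cos\varphi+\sqrt a\,|\mathbf e_i|\sin\varphi\big)_+^2\le\kappa_*(a)+\rho .$$
The last bound follows from Lemma 3, Bernstein's inequality on a finite grid of angles, and the concentration of $|z|$ and $|h|$.

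Put $m=\mathbf e^Tv\in[0,1]$. By the Cauchy–Schwarz inequality, the last display implies $n^{-1}(h^Tv)_-^2+am^2\le\kappa_*(a)+\rho$. Therefore
$$\begin{aligned}n^{-1/2}\max_\theta R&=n^{-1/2}\big\{\big|\,|Qv|g+\sqrt{ns}\,mf_1\big|+h^TQv\big\}\\&\ge(\kappa-am^2-3\rho)^{1/2}-\{\kappa_*(a)+\rho-am^2\}^{1/2}-\rho .\end{aligned}$$
For small $\rho$, this is bounded below by a positive constant, uniformly in $v$. Now (G3) gives the claim. ∎

*Proof of Theorem 1.* Since $\tau_{M_0}=0$, we have $nS_{M_0}\sim\chi^2_{L-p_0}$. Part (a) follows from Lemmas 1 and 4(a) with $a=\alpha$.

For (b), choose $a>\alpha$ with $\kappa_*(a)<\kappa$. Then $S_{M_0}\ge\kappa-a$ except with probability $Ce^{-cn}$. Lemmas 1, 2 and 4(b) give the bound for least squares.

Now let $\tilde r=Y-X\tilde\beta$. For $r\notin\mathrm{col}\,A$ and $\mathbf e=r/|r|$, define
$$F(A,r)=\frac{|P_Ar|}{|r-P_Ar|}=\max_{0\ne u\in\mathrm{col}A}\frac{|\mathbf e^Tu|}{|u-(\mathbf e^Tu)\mathbf e|}.$$
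The second expression shows that $F(A^{[\lambda]},r)=\lambda F(A,r)$.

The vectors $\tilde r$ and $r_{M_0}$ have the same component orthogonal to $\mathrm{col}\,X$, and $|\tilde r|\ge|r_{M_0}|$. Thus $\lambda=F(X,r_{M_0})/F(X,\tilde r)$ lies in $(0,1]$ almost surely. It is a function of the Gram matrix of $(X,Y)$. Form $X^{[\lambda]}$ with respect to $\tilde r$, and compare the pairs
$$(\mathrm{col}\,X^{[\lambda]},\ \tilde r/|\tilde r|)\qquad\text{and}\qquad(\mathrm{col}\,X,\ r_{M_0}/|r_{M_0}|).$$
Both have laws invariant under the orthogonal group of $\mathbb R^n$, and they have the same value of $F$. That group acts transitively on the pairs with a given value of $F$, so the two laws coincide. By Lemma 2,
$$P\{l(X,\tilde r)<\infty\}\le P\{l(X^{[\lambda]},\tilde r)<\infty\}=P\{l(M_0)<\infty\}.\qquad∎$$

### S1.3 Proof of Theorem 2

After a linear change of covariates, the columns outside $M_0$ have independent standard Gaussian rows $W_i\in\mathbb R^{L-p_0}$, independent of $(X_{M_0},Y)$. Condition on $(X_{M_0},Y)$. The $n$ hyperplanes on which a residual vanishes cut $\mathbb R^{p_0}$ into at most $\sum_{j\le p_0}\binom nj\le e^{n\mathcal H(\alpha)+o(n)}$ open cells.

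The residual vector is never zero. So if $l$ is finite at a point in the closure of a cell with residual signs $(\varsigma_i)$, the origin lies in the convex hull of the points $\varsigma_iW_i$. By Wendel (1962), this has probability
$$P\{\mathrm{Bin}(n-1,1/2)\ge L-p_0\}=\exp[-n\{\log2-\mathcal H(\kappa-\alpha)\}+o(n)] .$$
A union bound over the cells completes the proof. ∎

### S1.4 Proof of Theorem 3

Here $\kappa<\kappa_*(\alpha)$, and $s_1$ is given by Lemma 4(a) with $a=\alpha$. We show that the solution of (S2) has bounded empirical moments. We then use these moments to bound the effect of perturbing the residuals.

For $\eta>0$, let $\nu(A)$ be the smallest $B$ such that
$$\|A\|\le B\sqrt n,\qquad \sigma_{\min}(A_J^T)\ge\sqrt n/B,\qquad \sigma_{\min}(A_{J^c})\ge\sqrt n/B$$
for all nonempty $J$ with $|J|\le2\eta n$.

**Lemma 5.** *There is $\eta=\eta(\kappa)>0$ such that $\nu(G)\le C$ and $\nu(A_s)\le C$ with probability tending to one, uniformly in $s\le s_1$. If $\nu(A)\le B$, the following hold with $C=C(B,\eta)$.*

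*(i) For $|J|\le2\eta n$, all $\theta$ and all $x$,*
$$\sqrt n|\theta|\le C|(A\theta)_{J^c}|,\qquad |x|\le C(|x_{J^c}|+n^{-1/2}|A^Tx|).$$

*(ii) For $|J|\le\eta n$ and $x\in\ker A^T$, we have $\sqrt n|x|\le C\sum_{i\notin J}|x_i|$.*

*(iii) For $|J|\le\eta n$ and $u\in\mathrm{col}\,A$, there is $\tilde u\in\mathrm{col}\,A$ with $\tilde u_J=0$ and $\max_{i\notin J}|\tilde u_i-u_i|\le Cn^{-1/2}|u_J|$.*

*Proof.* There are at most $e^{n\mathcal H(2\eta)}$ sets $J$. For small $\eta$, (G2) and a union bound give the claim for $G$. The space $\mathrm{col}\,A_s$ is uniformly distributed, as is $\mathrm{col}\,G$. Also, $A_s^TA_s=G^TQG+nsf_1f_1^T$ has eigenvalues between $cn$ and $Cn$ with probability tending to one. Two such well-conditioned bases of one subspace have comparable values of $\nu$. This gives the claim for $A_s$.

Part (i) follows from the definition of $\nu$ and the identity $A_J^Tx_J=A^Tx-A_{J^c}^Tx_{J^c}$.

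For (ii), let $T=\sum_{i\notin J}|x_i|$. Add to $J$ the $\lfloor\eta n\rfloor$ indices outside $J$ with the largest $|x_i|$. The remaining entries are at most $T/\lfloor\eta n\rfloor$ in absolute value, so their sum of squares is at most $T^2/\lfloor\eta n\rfloor$. Now apply (i).

For (iii), consider the functional $x_{J^c}\mapsto u_J^Tx_J$ for $x\in\ker A^T$. By (ii), it is well defined and has norm at most $Cn^{-1/2}|u_J|$ with respect to the $\ell_1$ norm. By the Hahn–Banach theorem, it equals $\Delta^Tx_{J^c}$ for some $\Delta$ whose entries obey that bound. Set $\tilde u_J=0$ and $\tilde u_{J^c}=u_{J^c}+\Delta$. Then $\tilde u^Tx=u^Tx=0$ on $\ker A^T$, so $\tilde u\in\mathrm{col}\,A$. ∎

Call $(A,r)$ *$B$-good* if $r$ has no zero entry, $l(A,r)<\infty$, and
$$\max\{\nu(A),\|r\|_{30},\|u\|_{30},\|v\|_{30}\}\le B .$$
By (S3), a good pair also has bounded $|\theta|$, $\|w\|_{15}$ and $\|t\|_{10}$.

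**Lemma 6.** *For some $B$, the pair $(A_s,z)$ is $B$-good with probability tending to one, uniformly in $0<s\le s_1$.*

*Proof.* Fix $z$ with no zero entry, $\|z\|_2\ge1/2$, $\|z\|_{30}\le C$, and at most $\eta n$ entries smaller than $\eta/2$ in absolute value. These requirements hold with probability tending to one. Expectations below are over $G$, and Lipschitz constants refer to the Frobenius norm.

Write $A=A_s$. Let $N=\max\{\nu(A),|\theta|\}$ when $A$ has full rank and $l_s<\infty$, and let $N=\infty$ otherwise. By Lemmas 4 and 5, there is $B_1$ such that $N\le B_1$ with unconditional probability tending to one.

*Step 1: derivatives.* Suppose that $N<B_1+2$, so that $|u|\le C\sqrt n$. Apply Lemma 5(ii) to $v$ with $J=\{i:|z_i|>C\}$ for a large $C$. Since $\sum_iw_i=n$, this gives $|v|\le C\sqrt n$. By (S3) and Markov's inequality, there is then a set $I$ with $|I^c|\le2\eta n$ on which $c\le|v_i|\le C$.

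Let $D=\mathrm{diag}(v_i^2)$ and $H=A^TDA$. Lemma 5(i) gives $\lambda_{\min}(H)\ge cn$, and $\mathrm{tr}\,H\le\|A\|^2|v|^2\le Cn^2$. Since $\mathrm{tr}\,H^{-1}\ge L^2/\mathrm{tr}\,H$, we obtain
$$c\le\mathrm{tr}\,H^{-1}\le C.\tag{S5}$$

By the implicit function theorem, the solution of (S2) exists and is smooth near $A$. Its derivatives in a direction $\dot A$ satisfy
$$\dot u=\dot A\theta+A\dot\theta,\qquad \dot v=-D\dot u,\qquad A^T\dot v=-\dot A^Tv.\tag{S6}$$
Lemma 5(i) yields $\sqrt n|\dot\theta|+|\dot v|\le C(|\dot u_I|+\|\dot A\|)$. Consequently,
$$c|\dot u_I|^2\le-\dot v^T\dot u=-\dot v^T\dot A\theta+v^T\dot A\dot\theta\le C\|\dot A\|(|\dot u_I|+\|\dot A\|).$$
It follows that $\sqrt n|\dot\theta|+|\dot u|+|\dot v|\le C\|\dot A\|$.

*Step 2: a cutoff.* Let $\omega=\min\{1,(B_1+1-N)_+\}$. On the open set $\{N<B_1+2\}$, the function $N$ is locally $Cn^{-1/2}$-Lipschitz.

The set $\{N\le B_1+1\}$ is closed. Indeed, along a convergent sequence in this set, $\theta$ is bounded and $1+u_iz_i=1/w_i\ge1/n$. A subsequential limit therefore solves (S2).

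Thus, near every $G$, either $\omega$ vanishes or Step 1 applies. Hence $\omega$ and $\omega\theta$ are globally $Cn^{-1/2}$-Lipschitz, and $\omega u$ and $\omega v$ are globally $C$-Lipschitz.

*Step 3: integration by parts.* Fix $i$, and let $q$ be the $i$th column of $Q$. Let $\partial_j$ denote differentiation in $G$ along $qf_j^T$. By (S6),
$$H\partial_j\theta=(q^Tv)f_j-\theta_jA^TDq .$$
Gaussian integration by parts gives
$$E(\omega\,q^TG\theta)=\sum_jE\,\partial_j(\omega\theta_j)=E\Big\{\omega(q^Tv)\,\mathrm{tr}\,H^{-1}-\omega\theta^TH^{-1}A^TDq+\sum_j\theta_j\partial_j\omega\Big\}.$$
The last sum is the derivative of $\omega$ along $q\theta^T$, so it is bounded. The middle term is bounded because $\|H^{-1/2}A^TD^{1/2}\|=1$ and $|D^{1/2}q|\le|v|\le C\sqrt n$.

Where $\omega>0$, we have $u_i=q^TG\theta+O(|z_i|)$ and $q^Tv=v_i+O(|z_i|)$. Therefore
$$E(\omega u_i)=E(\omega v_i\,\mathrm{tr}\,H^{-1})+O(1+|z_i|).\tag{S7}$$

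*Step 4: moments.* Suppose that $z_i>0$; otherwise change the signs of $z_i$, $u_i$ and $v_i$ in what follows. Then $v_i>0$. Put $\bar u=E(\omega u_i)$ and $\bar v=E(\omega v_i)\ge0$. By (S5) and (S7),
$$c\bar v-C(1+z_i)\le\bar u\le C\bar v+C(1+z_i).$$
By Step 2 and (G1), there is a value of $G$ at which both $|\omega u_i-\bar u|\le C$ and $|\omega v_i-\bar v|\le C$. If $\omega u_i\le0$ there, then $\bar u\le C$. If $\omega u_i>0$ there, then $v_i\le z_i$ by (S3), so $\bar v\le z_i+C$. In either case, $|\bar u|+\bar v\le C(1+z_i)$.

Now (G1) gives $E|\omega u_i|^{30}+E|\omega v_i|^{30}\le C(1+|z_i|)^{30}$ for every $i$. The function $\|\omega u\|_{30}+\|\omega v\|_{30}$ thus has bounded mean, and it is $Cn^{-1/30}$-Lipschitz. It is therefore bounded by a fixed constant with probability tending to one. Since $P(\omega=1)\to1$, the lemma follows. ∎

**Lemma 7.** *For each $B$ there are $d_0,C>0$ with the following property. Let $(A,r)$ be $B$-good and $0<d\le d_0$. Suppose that $\|A'-A\|\le d^2\sqrt n$ and $\delta=\delta'+\delta''$, where $\|\delta'\|_8\le d$ and $\|\delta''\|_2\le d^2$. Then*
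$$l(A',r+\delta)\ge l(A,r)+t^T\delta-Cnd^2 .$$

*Proof.* We construct a vector to insert in (S1). For small $d_0$, we have $\nu(A')\le2B$. Write $A'\theta=u+\Delta^0$, so that $\|\Delta^0\|_2\le Cd^2$. Let
$$J=\{i:\max(|r_i|,|u_i|,|v_i|)>d^{-1/10}\}\cup\{i:\max(|\delta_i'|,|\delta_i''|,|\Delta_i^0|)>d^{1/2}\}.$$
Markov's inequality gives $|J|\le Cd^3n\le\eta n$. Hölder's inequality then gives
$$|(A'\theta)_J|\le Cd\sqrt n,\qquad \sum_{i\in J}(|u_ir_i|+|u_iv_i|+|t_i\delta_i|)\le Cnd^2.\tag{S8}$$

By Lemma 5(iii), there is $\tilde u=A'\tilde\theta$ that vanishes on $J$ and equals $u+\Delta$ off $J$, where $\Delta=\Delta^0+\Delta^1$ and $|\Delta_i^1|\le Cd$. Since $|\tilde u|\le C\sqrt n$, we have $|\tilde\theta|\le C$. For $i\notin J$,
$$1+\tilde u_i(r_i+\delta_i)=(1+u_ir_i)(1+x_i),\qquad x_i=t_i\delta_i+v_i\Delta_i+w_i\Delta_i\delta_i .$$
Off $J$, we have $w_i\le2d^{-1/5}$ and $|t_i|\le2d^{-3/10}$, so $|x_i|\le Cd^{1/5}\le1/2$. Apply (S1), (S8) and the bound $\log(1+x)\ge x-x^2$ to obtain
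$$l(A',r+\delta)\ge l(A,r)+t^T\delta-Cnd^2+\sum_{i\notin J}v_i\Delta_i-C\sum_{i\notin J}\Lambda_i(\delta_i^2+\Delta_i^2),$$
where $\Lambda_i=1+t_i^2+v_i^2+w_i^2$.

Since $A^Tv=0$, the first sum equals
$$v^T(A'-A)\tilde\theta+\sum_{i\in J}u_iv_i=O(nd^2).$$
In the second sum, $\delta'$ and $\Delta^1$ contribute at most $Cn\|\Lambda\|_2(\|\delta'\|_4^2+d^2)\le Cnd^2$. Off $J$ we have $\Lambda_i\le Cd^{-3/5}$, so $\delta''$ and $\Delta^0$ contribute at most $Cd^{-3/5}nd^4\le Cnd^2$. ∎

*Proof of Theorem 3.* Let $r=r_{M_0}$, and let $A$ be $\sqrt n$ times an orthonormal basis matrix of $\mathrm{col}\,X$. Let $\mathcal E$ be the orthogonal complement of $\mathrm{col}\,X_{M_0}$ in $\mathrm{col}\,X$, and let $y$ be the projection of $\epsilon$ onto $\mathcal E$. Then $|y|^2/n\to\kappa-\alpha$ and $|r|^2/n\to1-\alpha$ in probability.

Let $\mathcal G_n$ be the event that $(A,r)$ is $B$-good and $|y|^2\ge(\kappa-\alpha)n/2$. Orthonormalizing the basis, or rescaling $r$ by a factor bounded above and below, changes only the constant in the definition of goodness. By Lemmas 1 and 6, $P(\mathcal G_n)\to1$ for a suitable $B$. The event $\mathcal G_n$ and the vectors $r$, $y$ and $t$ are determined by $\mathcal F=(X_{M_0},\mathrm{col}\,X,\epsilon)$.

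Fix $M\supsetneq M_0$, with $k=|M\setminus M_0|$. Let $\mathcal E_M=\mathcal E\cap\mathrm{col}\,X_M$, and let $y_M$ be the projection of $\epsilon$ onto $\mathcal E_M$. Then $r_M=r-y_M$ and $|y_M|^2\sim\chi_k^2$.

Given $X_{M_0}$, the law of $(I-P_{X_{M_0}})X$ is invariant under orthogonal maps of $(\mathrm{col}\,X_{M_0})^\perp$. Hence, given $\mathcal F$, the space $\mathcal E_M$ is uniform among the $k$-dimensional subspaces of $\mathcal E$. We may therefore write
$$y_M=\frac{|y_M|^2}{|y|^2}\,y+\varrho\,\frac{\xi}{|\xi|},\qquad 0\le\varrho\le|y_M|,$$
where, given $\mathcal F$, the vector $\xi$ is standard Gaussian in $\mathcal E\cap y^\perp$.

Each coordinate of $\xi$ has conditional variance at most one. So $E(\|\xi\|_8^8\mid\mathcal F)\le105$, and $P(\|\xi\|_8\le2\mid\mathcal F)\ge1/2$.

Suppose first that $k\le x\le c_0n$, for a small constant $c_0$. By (G1) and (G2), the following hold on $\mathcal G_n$, outside an event of probability $Ce^{-x}$:
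$$|y_M|^2\le5x,\qquad |\xi|^2\ge cn,\qquad |t^T\xi|\le|t|\sqrt{2x},$$
$$\xi=\xi'+\xi''\quad\text{with}\quad\|\xi'\|_8\le2,\quad|\xi''|\le2\sqrt x .$$
Put $\delta=-y_M$, $\delta'=-\varrho\xi'/|\xi|$ and $\delta''=\delta-\delta'$. Since $|t|\le C\sqrt n$, these bounds give
$$\|\delta'\|_8\le C\sqrt{x/n},\qquad\|\delta''\|_2\le Cx/n,\qquad|t^T\delta|\le Cx .$$
For small $c_0$, Lemma 7 applies with $A'=A$ and $d=C\sqrt{x/n}$. It gives $l(M)\ge l(M_0)-Cx$.

If $x>c_0n$, then $l(M_0)-l(M)\le B^2n\le B^2x/c_0$ on $\mathcal G_n$. A sufficiently large $C_0$ covers both cases. ∎

### S1.5 Proof of Theorem 4

Part (b) follows from Theorem 1(b), because the strict inequality defining $\Pi_n$ fails when $\mathrm{ELCIC}(M_0)=\infty$. We prove (a) in four steps. Constants may now depend on $b$.

*Step 1: overfitted models.* Let $M\supsetneq M_0$ have $k$ extra covariates. If $\mathrm{ELCIC}(M)\le\mathrm{ELCIC}(M_0)$, then $l(M_0)-l(M)\ge ka_n/2$ on $\mathcal G_n$. Apply Theorem 3 with $x=ka_n/(3C_0)$. By Condition 4, the probability that this happens for some overfitted candidate is at most
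$$P(\mathcal G_n^c)+C_0\sum_{k\ge1}e^{-ka_n/(6C_0)}\to0 .$$

*Step 2: a model with finite ELCIC omits boundedly many signals.* For each $M$, the vector $r_M$ has the law of $\sqrt{1+\tau_M^2}\,\chi_{n-|M|}\,z/|z|$. For suitable constants, each of the following events has probability at most $e^{-n}$:
$$\chi^2_{n-|M|}<cn,\qquad |z|>C\sqrt n,\qquad \#\{i:|z_i|<c\}>\eta n .$$
The first two are chi-square tail bounds, using $n-|M|\ge n-L$. The third has probability at most $2^nc^{\eta n}$.

There are at most $2^n$ models. So, with probability tending to one, every $r_M$ has all but $\eta n$ of its entries at least $c\sqrt{1+\tau_M^2}$ in absolute value. We may also assume that $|\epsilon|\le2\sqrt n$ and $\nu(X\Sigma^{-1/2})\le C$.

Suppose that $l(M)<\infty$, and let $v=w\circ r_M\in\ker X^T$ for feasible weights $w$. Since $r_M-\epsilon\in\mathrm{col}\,X$, Lemma 5(ii) gives
$$c\sqrt{1+\tau_M^2}\,\sqrt n\,|v|\le\sum_i|v_i||r_{M,i}|=v^Tr_M=v^T\epsilon\le2\sqrt n\,|v| .$$
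Hence $\tau_M\le C$, and Condition 3 gives $|M_0\setminus M|\le m_0$ for a constant $m_0$.

By Theorem 1(a), with probability tending to one, every model that ties or beats $M_0$ also satisfies $(|M|-p_0)a_n\le2l(M_0)\le Cn$. It remains to exclude the nonrandom family
$$\mathcal U=\{M:\ 1\le|M_0\setminus M|\le m_0,\ \ |M\setminus M_0|\le m_0+Cn/a_n\}.$$
Since $a_n\to\infty$, we have $|\mathcal U|=e^{o(n)}$.

*Step 3: a gap of order $n$.* Fix
$$\kappa-\alpha<s'<s''\le\min\{s_1,\ \kappa-\alpha+b(1-\alpha)/2\}.$$
We claim that, for some $c_1>0$,
$$P(l_{s'}+2c_1n\le l_{s''}<\infty)\to1.\tag{S9}$$
By Lemma 6, we may assume that $(A_{s''},z)$ is good and $\|z\|_2\ge1/2$. Let $u,v,w$ solve (S2) for this pair. The Cauchy–Schwarz inequality gives
$$|z|^4\le\sum_iw_iz_i^2\ \sum_iz_i^2(1+u_iz_i)\le Cn\sum_iw_iz_i^2 .$$
Thus $\bar w\ge c$ in Lemma 2, and $l_{s'}\le(1-c)l_{s''}$.

Next, $(z-v)^TA_{s''}f_1=\sqrt{ns''}\,|z|$ and $|A_{s''}f_1|\le C\sqrt n$, so $|z-v|^2\ge cn$. Also,
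$$l_{s''}=\sum_i(w_i-1-\log w_i)\ge\sum_i\frac{(w_i-1)^2}{2(1+w_i)} .$$
Therefore
$$cn\le\sum_i(w_i-1)^2z_i^2\le(2l_{s''})^{1/2}\Big\{\sum_i(1+w_i)^3z_i^4\Big\}^{1/2}\le C(nl_{s''})^{1/2}.$$
Hence $l_{s''}\ge cn$, which proves (S9).

*Step 4: uniformity over $\mathcal U$.* Fix $\pi_0\in(0,1)$. Choose $x_n$, finite for large $n$, such that
$$P(l_{s'}\ge x_n)\ge\pi_0\ge P(l_{s'}>x_n).$$
Since $P(S_{M_0}\le s')\to1$, Lemmas 1 and 2 give $P\{l(M_0)>x_n\}\le\pi_0+o(1)$.

Let $\mathcal A$ be the set of $(z,G)$ for which $(A_{s''},z)$ is good, $\|z\|_2\ge1/2$, $\|G\|\le3\sqrt n$, and $l_{s''}\ge x_n+2c_1n$. By (S9), $P(\mathcal A)\ge\pi_0/2$ for large $n$.

Moving a point of $\mathcal A$ by Euclidean distance at most $\rho\sqrt n$ changes $\mathbf e$ by at most $4\rho$. It therefore changes $A_{s''}$ by at most $C\rho\sqrt n$ in operator norm. By Lemma 7 with $\delta'=0$ and $d^2=C\rho$, it lowers $l_{s''}$ by at most $C\rho n$. Choose $\rho$ so small that this loss is at most $c_1n$. Then (G1) gives
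$$P(l_{s''}<x_n+c_1n)\le(2/\pi_0)e^{-\rho^2n/4}.$$

For $M\in\mathcal U$, we have $|M|=p_0+o(n)$ and $\tau_M^2\ge b$. By Lemma 1, $P(S_M<s'')\le Ce^{-cn}$ uniformly in $M\in\mathcal U$. Lemma 2 and a union bound show that $\min_{M\in\mathcal U}l(M)\ge x_n+c_1n$ with probability tending to one. Thus, with probability at least $1-\pi_0-o(1)$,
$$\min_{M\in\mathcal U}\mathrm{ELCIC}(M)-\mathrm{ELCIC}(M_0)\ge2c_1n-m_0a_n>0 .$$
Since $\pi_0$ is arbitrary, the proof is complete. ∎

### S1.6 Proof of Theorem 5

Write $\alpha_*=\alpha_*(\kappa)$, so that $\alpha<\alpha_*<\kappa$. Fix a small $\rho>0$.

For each candidate with $|M|\le(\alpha_*-2\rho)n$, Lemma 1 gives $S_M\ge\kappa-(\alpha_*-\rho)$ except with probability $Ce^{-cn}$, whatever the value of $\tau_M$. Apply Lemmas 2 and 4(b) with $a=\alpha_*-\rho$, and take a union bound over at most $n$ candidates. With probability tending to one, all of them have infinite ELCIC.

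The candidate $M_1$ of size $\lceil(\alpha_*+\rho)n\rceil$ contains $M_0$, so $\tau_{M_1}=0$. By Lemmas 1 and 4(a) with $a=\alpha_*+\rho$, we have $l(M_1)\le Cn$ with probability tending to one. Comparing $\hat M$ with $M_1$ gives
$$(\alpha_*-2\rho)n<|\hat M|\le|M_1|+2Cn/a_n$$
with probability tending to one. Since $a_n\to\infty$ and $\rho$ is arbitrary, the result follows. ∎
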